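# Efficient Estimation of General Treatment Effects with a Barron Propensity Score: The Sharp Growth Rate of the Number of Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjustment for many confounders is a central task in the analysis of observational data. Chen, Liu, Ma, and Zhang (2020) obtained efficient estimators of general treatment effects when the propensity score has a bounded first Fourier moment and the number of confounders satisfies $p\le C\log n/\log\log n$, $C<1/2$. This paper determines how fast $p$ can grow. The covariates have an arbitrary unknown distribution on $[-1,1]^p$. The propensity score has a known positive lower bound and a known bound on its Fourier moment of order $s>0$. The outcome regression is bounded but need not be smooth. Under moment and identification conditions, we find the minimax rate, up to constants and for every $p$, for average, quantile and asymmetric least squares treatment effects. Given a pilot outcome regression that is consistent at any rate, we also find the exact condition for efficient estimation. For $s=1$ it is $2\log n/p-\log\log\log n\to\infty$, so the threshold is $p\sim2\log n/\log\log\log n$. In the upper half of this range the propensity score cannot be estimated at the rate $n^{-1/4}$.

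**MSC2020 subject classifications:** Primary 62G08; secondary 62G20, 62C20.

**Keywords and phrases:** Treatment effects, Propensity score, Barron class, Minimax rate, Semiparametric efficiency.

## 1. Introduction

Observational studies now record many variables for each subject, and the unconfoundedness condition of Rosenbaum and Rubin (1983) often requires adjusting for many of them. The price is statistical, because the nuisance functions become harder to learn. Artificial neural networks (ANNs) are attractive here, since they approximate functions with a bounded Fourier moment at a rate of at least $1/2$ in the number of hidden units, whatever the dimension (Barron, 1993; Chen and White, 1999).

Chen, Liu, Ma, and Zhang (2020) use this fact to estimate treatment effects (TEs) defined by a general convex loss. Their Theorem 4 asserts semiparametric efficiency of inverse probability weighting when the propensity score (PS) has a bounded first Fourier moment and $p\le C\log n/\log\log n$ with $C<1/2$. The growth condition serves to make the PS estimator converge faster than $n^{-1/4}$. The journal version (Chen, Liu, Ma, and Zhang, 2024) develops the approach for mixed smoothness classes.

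Other recent methods also rely on nuisance rates. Farrell, Liang, and Misra (2021), Kallus, Mao, and Uehara (2024) and Wu, Wang, Huang, and Zhang (2025) control products of estimation errors. Gu, Yin, Cai, and Fan (2026) and Gu (2026) improve on the product for generic learners, with bounds that retain the square of the learner's stochastic error. Hirshberg and Wager (2021) need no PS rate, but restrict the outcome regression. Higher-order estimators pass the $n^{-1/4}$ barrier over Hölder classes (Robins, Li, Tchetgen Tchetgen, and van der Vaart, 2008; Zhang, Liu, and Zhang, 2026), and Bradic, Chernozhukov, Newey, and Zhu (2019) study the limits of root-$n$ estimation under approximate sparsity. These works do not determine the admissible dimension for a PS in the Fourier class.

In this paper, we determine it. The covariates lie in $[-1,1]^p$, overlap holds, and only the PS is assumed smooth. Our results go beyond Theorem 4 of Chen et al. (2020) in three respects.

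First, for the same Fourier class and with a consistent pilot outcome regression, efficient estimation is possible if and only if
$$\frac{2\log n}{p}-\log\log\log n\to\infty .$$
The pilot may converge arbitrarily slowly. We show that boundedness of the outcome regression alone cannot replace it. We also show that, once $p\sim\gamma\log n/\log\log\log n$ with $\gamma>1$, no estimator of the PS attains the rate $n^{-1/4}$.

Second, with no pilot, we find the minimax rate in every dimension. For the first Fourier moment it is of order $n^{-1/2}$ times
$$\begin{cases}1+n^{-1/p}\sqrt{\log p},&p\le\log n,\\[2pt] (p/\log n)\sqrt{\log(e\log^2n/p)},&\log n<p\le\log^2n,\\[2pt] \sqrt{\min(p,n)},&p>\log^2n.\end{cases}$$

Third, we treat Fourier moments of every order $s>0$. A moment of order $1/5$ already suffices for the range of $p$ in Chen et al. (2020).

The upper bounds hold for any convex loss under Assumptions 1–3 below. The lower bounds are proved for average, quantile and asymmetric least squares TEs. Our estimator differs from that of Chen et al. (2020), and it uses the constants of the model.

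The estimator builds on the cross-sample balancing of Wang and Shah (2020), which Gu (2026) extends to generic function classes. We repeat such a step over a sequence of folds, which removes the need to estimate the PS. The analysis uses the duality between balance and penalized empirical processes (Hirshberg and Wager, 2021), and an absolute-value version of the offset Rademacher complexity of Liang, Rakhlin, and Sridharan (2015).

The paper is organized as follows. Section 2 gives the framework, Section 3 bounds the complexity of the Fourier class, Section 4 defines the estimator, and Section 5 establishes its large sample properties. Section 6 gives the lower bounds, Section 7 treats the pilot and the logit link, and Section 8 concludes. The proofs are in the Appendices.

## 2. Basic framework and notation

The treatment $D$ takes values in $\{0,\dots,J\}$, with $J\ge1$ fixed. The potential outcomes are $Y^*(d)$, and we observe $n$ i.i.d. copies of $(D,Y,X)$, where $Y=Y^*(D)$ and $X\in\mathbb R^p$. For a known convex loss $L$, the target is
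$$\beta_d^*=\arg\min_\beta\mathbb E[L(Y^*(d)-\beta)],\qquad d=0,\dots,J.$$
For fixed $\tau\in(0,1)$, the losses
$$v^2,\qquad v\{\tau-I(v\le0)\},\qquad v^2|\tau-I(v\le0)|\tag{1}$$
give average, quantile and asymmetric least squares TEs.

**Assumption 1.** $Y^*(d)\perp D\mid X$ for every $d$.

Let $L'$ be a nondecreasing version of the derivative of $L$. Put $D_d=I(D=d)$, $\pi_d^*(X)=P(D=d\mid X)$ and
$$\mathcal E_d(X,\beta)=\mathbb E[L'(Y^*(d)-\beta)\mid X],\quad \mathcal E_d(X)=\mathcal E_d(X,\beta_d^*),\quad \Psi_d(\beta)=\mathbb E[\mathcal E_d(X,\beta)].$$
The sample average is $\mathbb P_n$, and $|a|$ is the Euclidean norm. Both $p$ and the law of the data may change with $n$. The positive constants $c,C$, and the meaning of "$n$ large", depend only on the fixed constants of the model, never on $p$ or the law. We write $\asymp$ for equality up to such constants.

## 3. Artificial neural networks and the Fourier class

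For $s,B>0$, let $\mathcal F_p^s(B)$ consist of the real functions on $[-1,1]^p$ of the form
$$f(x)=\int e^{ia^\top x}d\sigma(a),\qquad\int\max(|a|,1)^s\,d|\sigma|(a)\le B.$$
Such an $f$ is a mixture of units $\cos(a^\top x+\theta)$, that is, an infinitely wide ANN with one hidden layer. Chen et al. (2020) take $s=1$. Define
$$R=\begin{cases}\sqrt p\,n^{1/p},&p\le\log n,\\ \max(1,\log n/\sqrt p),&p>\log n,\end{cases}\qquad \kappa_{n,p}=\frac{\sqrt{p\log(eR)}}{R^s},\qquad \rho_{n,p}=\min\Big\{1,\frac{1+\kappa_{n,p}}{\sqrt n}\Big\}.\tag{2}$$

Fix $B\ge1$, $\underline c\in(0,1)$, and a $C^\infty$ function $\phi$ on $[-B,B]$ with $\phi(t)=1/t$ for $t\ge\underline c$. Let $\mathcal W$ be the convex hull of $\{\pm\phi\circ g:g\in\mathcal F_p^s(B)\}$. It contains the candidate inverse PS functions, and its members are bounded by $\bar w=\sup|\phi|$.

Given $x_1,\dots,x_M\in[-1,1]^p$, identify a function with its vector of values. The Gaussian width of $T\subset\mathbb R^M$ is $G(T)=\mathbb E\sup_{f\in T}|\mathbf g^\top f|$, where $\mathbf g\sim N(0,I_M)$.

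**Proposition 1.** *For any such points, $G(\mathcal F_p^s(1))+G(\mathcal W)\le C\sqrt{Mp}$. For $r\ge1$, the members of $\mathcal F_p^s(1)$ with $\sigma$ carried by $\{|a|>r\}$ form a set of width at most $Cr^{-s}\sqrt{Mp\log(er)}$.*

A small penalty removes the contribution of frequencies below order $R$. Put $\bar n=ne^{-\sqrt{\log n}}$ and $\bar\kappa=\kappa_{n,p}+1/\log n$. Let $\epsilon_i$ be independent uniform signs.

**Proposition 2.** *For $n$ large, all $p$, all $M\le n$, all $\lambda\in(0,1]$ and any points in $[-1,1]^p$,*
$$\mathbb E\sup_{f\in\mathcal W}\sum_{i=1}^M\{\epsilon_if(x_i)-\lambda|f(x_i)|\}\le C\bar\kappa\sqrt M+C\lambda^{-1}\sqrt{\bar n}\,\log^2n .$$

**Remark.** The radius $R$ is roughly the frequency at which the hidden units can span $n$ directions. Lower frequencies can be balanced almost exactly. Higher ones cannot, and $\kappa_{n,p}$ measures their width.

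## 4. Sequentially balanced weighting estimation

Let $\Theta$ be a compact interval and $b\ge1$ a constant. Let $\hat{\mathcal E}_d$ be a pilot estimate of $\mathcal E_d$ that is independent of the sample and bounded by $b$. The choice $\hat{\mathcal E}_d=0$ is allowed. As in Kallus et al. (2024), one pilot serves for all $\beta$.

Fix $d$ and $\beta\in\Theta$, and put $Z=L'(Y-\beta)-\hat{\mathcal E}_d(X)$. With a known PS, an unbiased estimator of $\Psi_d(\beta)$ would be
$$\tilde\Psi_d(\beta)=\mathbb P_n[\hat{\mathcal E}_d(X)+D_dZ/\pi_d^*(X)].$$
The second term is a linear functional of $1/\pi_d^*$, and we estimate it directly.

Give each unit an independent random label $(j,k)\in\{1,2\}\times\{1,2,\dots\}$ with probability $q_k=1/\{2k(k+1)\}$. For each $j\in\{1,2\}$, proceed as follows. Let $I_0$ be the units whose first label is $j$, and let $I_k$ be those labelled $(3-j,k)$. Write
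$$\mathbb P^{(k)}g=\frac1{nq_k}\sum_{i\in I_k}g_i,\qquad b_k=(b+1)(1-\underline c/2)^{k-1},\qquad \ell_0(f)=\frac1n\sum_{i\in I_0}D_{di}Z_if(X_i).$$
For $k=1,2,\dots$, let $m_k$ be the minimizer of least Euclidean norm of
$$\sqrt n\sup_{f\in\mathcal W}\big|\ell_{k-1}(f)-\mathbb P^{(k)}[mf]\big|+\mathbb P^{(k)}|m|\qquad\text{over } m\in[-b_k,b_k]^{I_k},\tag{3}$$
and set $\ell_k(f)=\mathbb P^{(k)}[(1-D_d)m_kf]$. Here $|m|$ is taken coordinatewise. Put $T^{(j)}=\sum_k\mathbb P^{(k)}m_k$, a finite sum because only finitely many folds are nonempty. Define
$$\hat\Psi_d(\beta)=\mathbb P_n\hat{\mathcal E}_d+T^{(1)}+T^{(2)}.$$

To see the idea, write $w=1/\pi_d^*$ and $m_kw=D_dwm_k+(1-D_d)m_kw$. The first part has conditional mean $m_k$. The second is again linear in $w$, and is passed to the next fold. The procedure imitates the series $1/\pi_d^*=\sum_{k\ge0}(1-\pi_d^*)^k$.

Finally, divide $\Theta$ into $\lceil|\Theta|/\rho_{n,p}\rceil$ equal intervals. Compute $\hat\Psi_d$ at their endpoints and interpolate linearly. The estimator $\hat\beta_d$ is the smallest zero of the interpolant, or $\min\Theta$ if there is none. The grid is a form of Le Cam's discretization device.

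## 5. Large sample properties

**Assumption 2.** $X\in[-1,1]^p$. For every $d$, $\pi_d^*\in\mathcal F_p^s(B)$ and $\pi_d^*(X)\ge\underline c$ almost surely.

**Assumption 3.** There are a fixed $\delta>0$ and a fixed function $\omega$ with $\omega(0+)=0$ such that, for every $d$:

1. For all $\beta\in\Theta$, $|\mathcal E_d(X,\beta)|\le b$ almost surely and $\mathbb E|L'(Y^*(d)-\beta)|^{2+\delta}\le b$.
2. For some $H_d\in[1/b,b]$ and all $|t|\le1/b$, we have $\beta_d^*+t\in\Theta$ and $|\Psi_d(\beta_d^*+t)+H_dt|\le|t|\,\omega(|t|)$.

**Assumption 4.** $\mathbb E|\hat{\mathcal E}_d(X)-\mathcal E_d(X)|\to0$ for every $d$.

Assumption 2 requires no density or eigenvalue condition on $X$. Assumption 3 bounds moments and makes $\Psi_d$ uniformly differentiable at its root, with $H_d=-\Psi_d'(\beta_d^*)$. Assumption 4 is used only for efficiency and is discussed in Section 7.1.

The following lemma is the main step.

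**Lemma 3.** *Under Assumptions 1–3, for $n$ large and every $\beta\in\Theta$,*
$$\mathbb E\{\hat\Psi_d(\beta)-\tilde\Psi_d(\beta)\}^2\le C(1+\kappa_{n,p})^2/n.$$
*If also $\kappa_{n,p}\to0$, and the nonrandom $\beta_n\in\Theta$ satisfy $\mathbb E|\hat{\mathcal E}_d(X)-\mathcal E_d(X,\beta_n)|\to0$, then $\hat\Psi_d(\beta_n)-\tilde\Psi_d(\beta_n)=o_P(n^{-1/2})$.*

**Theorem 4.** *Under Assumptions 1–3, for every $d$:*

1. *For $n$ large, all $p$ and all $t>0$, $P(|\hat\beta_d-\beta_d^*|>t\rho_{n,p})\le C/t$.*
2. *If $\kappa_{n,p}\to0$ and Assumption 4 holds, then*
$$\sqrt n(\hat\beta_d-\beta_d^*)=H_d^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_d(Y_i,D_{di},X_i)+o_P(1),\tag{4}$$
*where*
$$S_d=\frac{D_d}{\pi_d^*(X)}L'(Y-\beta_d^*)-\frac{D_d-\pi_d^*(X)}{\pi_d^*(X)}\mathcal E_d(X).$$

The function $H_d^{-1}S_d$ is the efficient influence function (Ai, Linton, Motegi, and Zhang, 2021). Let $V$ be the covariance matrix of $(H_d^{-1}S_d)_{d=0}^J$. If its eigenvalues stay away from zero, then (4) and Lyapunov's theorem give $\sqrt nV^{-1/2}(\hat\beta-\beta^*)\to N(0,I)$ in distribution.

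## 6. Lower bounds and the sharp growth rate

In this section $L$ is one of the losses (1), $\Theta=[-2,2]$, $\underline c\le1/(2J+2)$ and $\omega(t)=bt$, with $b$ sufficiently large. Let $\mathcal P_p$ be the set of laws satisfying Assumptions 1–3. Estimators $\check\beta_d$ may be randomized.

**Theorem 5.** *Fix $d$.*

1. *For $n$ large and all $p$,*
$$\inf_{\check\beta_d}\sup_{P\in\mathcal P_p}P(|\check\beta_d-\beta_d^*|\ge c\rho_{n,p})\ge1/4.$$
2. *If $\kappa_{n,p}\not\to0$, no estimator satisfies $\sqrt n(\check\beta_d-\beta_d^*)/V_{dd}^{1/2}\to N(0,1)$, or (4), along all sequences in $\mathcal P_p$ with $V_{dd}\asymp1$. This remains so among sequences for which the pilot $0$ satisfies Assumption 4.*

*Both parts hold even if the law of $X$ is known and $\mathcal E_d\in\mathcal F_p^s(C)$. For $p\le12\log n$ they hold with $X$ uniform on the cube.*

Thus uniform root-$n$ estimation is possible exactly when $\kappa_{n,p}=O(1)$. Efficient estimation under Assumptions 1–4 is possible exactly when $\kappa_{n,p}\to0$.

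**Corollary 6.** *In this setting:*

1. *If $s=1$, efficient estimation is possible if and only if $2\log n/p-\log\log\log n\to+\infty$. Root-$n$ estimation is possible if and only if this difference is bounded below.*
2. *If $s<1$, put $p^*=\frac{2s}{1-s}\log n/\log\log n$ and fix $\varepsilon>0$. Efficient estimation is possible when $p\le(1-\varepsilon)p^*$. Root-$n$ estimation is impossible when $p\ge(1+\varepsilon)p^*$.*
3. *If $s>1$, put $p^*=\{(\log n)^{2s}/\log\log n\}^{1/(1+s)}$. Efficient estimation is possible if and only if $p=o(p^*)$, and root-$n$ estimation if and only if $p=O(p^*)$.*

The lower bound in part 3 uses dependent covariates. The next result shows that the range in part 1 cannot be reached by an argument that needs an $n^{-1/4}$ rate for the PS.

**Proposition 7.** *Let $s=1$ and $p\sim\gamma\log n/\log\log\log n$ with $\gamma>1$. There are $a_n\to\infty$ such that, for $n$ large,*
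$$\inf_{\check\pi_d}\sup_{P\in\mathcal P_p}P(\|\check\pi_d-\pi_d^*\|_{L^2(P)}\ge a_nn^{-1/4})\ge1/2.$$

## 7. Related extensions

### 7.1. The pilot regression

**Proposition 8.**

1. *Let Assumptions 1–3 hold and $p\le\log^2n$. If the $L^2(P)$ distance from $\mathcal E_d$ to $\mathcal F_p^s(n^{1/5})$ tends to zero for every $d$, then pilots satisfying Assumption 4 can be computed from $2\lceil n/\log n\rceil$ observations.*
2. *In the setting of Section 6, let $L(v)=v^2$, $J=1$, $\pi_1^*=1/2$ and $X$ uniform. For any sequence $p$, no estimator satisfies (4) along all sequences of such laws in $\mathcal P_p$.*

The condition $\kappa_{n,p}\to0$ implies $p\le\log^2n$ eventually. Setting aside $o(n)$ observations changes $\kappa_{n,p}$ by a bounded factor and does not affect (4). So part 1 gives efficiency without outside data. Its hypothesis holds if $\mathcal E_d$ has a bounded Fourier moment. It also holds for every fixed law, because trigonometric polynomials are dense in $L^2(P)$.

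Theorem 4 of Chen et al. (2020) is stated with only boundedness of $\mathcal E_d$. Part 2, which follows the idea of Robins and Ritov (1997), shows that some further condition is needed once the law may change with $n$.

### 7.2. The logit link

The proof of Theorem 4 uses the smoothness of the PS only through $1/\pi_d^*=\phi\circ g$ with $\phi\in C^\infty$ and $g\in\mathcal F_p^s(B)$. The theorem therefore also holds when $\operatorname{logit}\pi_d^*\in\mathcal F_p^s(B)$, on taking $\phi(t)=1+e^{-t}$.

## 8. Conclusions

For a PS with a bounded Fourier moment, the quantity $\kappa_{n,p}$ determines both the minimax rate and, given a consistent pilot, the possibility of efficient estimation. Each problem (3) is convex, but it contains a supremum over a network class, and we make no claim about computing time. Adaptation to unknown $s$ and $B$ is also left open.

## Appendix A. Proofs of Propositions 1 and 2

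We use two standard facts. Convex hulls and orthogonal projections do not increase $G$. Also, suppose that $F(0,0)=0$ and $|F(u,v)-F(u',v')|\le L_1|u-u'|+L_2|v-v'|$ on a set containing the origin and all relevant values. Applying $F$ coordinatewise, the Sudakov–Fernique inequality gives
$$G(\{F(u,v)\})\le C\{L_1G(\{u\})+L_2G(\{v\})\}.\tag{5}$$

**Proof of Proposition 1.** Let $\mathcal A_r=\{\cos(a^\top x+\theta):|a|\le r,\ \theta\in\mathbb R\}$ and $\Sigma=M^{-1}\sum_ix_ix_i^\top$, so that $\operatorname{tr}\Sigma\le p$. By the addition formula, it suffices to consider the phases $0$ and $\pi/2$ when bounding $G(\mathcal A_r)$.

For a fixed phase, the root mean square distance between two units is at most $|\Sigma^{1/2}(a-a')|$. The $\varepsilon/2$-neighborhood of $\{\Sigma^{1/2}a:|a|\le r\}$ lies in the image of the unit ball under $(2r^2\Sigma+\varepsilon^2I/2)^{1/2}$. Comparing volumes bounds the $\varepsilon$-covering number by
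$$\det(2I+8r^2\Sigma/\varepsilon^2)^{1/2}\le(2+8r^2/\varepsilon^2)^{p/2}.$$
Dudley's inequality gives $G(\mathcal A_r)\le C\sqrt{Mp\log(er)}$.

The frequencies above $r$ contribute at most $\sum_{j\ge0}(2^jr)^{-s}G(\mathcal A_{2^{j+1}r})$, which proves the second claim. Taking $r=1$ and adding $G(\mathcal A_1)$ bounds $G(\mathcal F_p^s(1))$. Applying (5) to $\phi-\phi(0)$ bounds $G(\mathcal W)$. ∎

**Proof of Proposition 2.** If $p>(\log n/50)^2$, then $R\le50$ and $\sqrt p\le C\kappa_{n,p}$, so Proposition 1 suffices. Otherwise put
$$\bar R=\begin{cases}\sqrt p\,\bar n^{1/p}/50,&p\le\frac12\log\bar n,\\ \log n/(50\sqrt p),&p>\frac12\log\bar n.\end{cases}$$
Then $\bar R\ge1$ for $n$ large. If $p\ge\sqrt{\log n}$, then $\bar R\asymp R$. If not, then $\bar R\ge ce^{\sqrt{\log n}}$. In both cases
$$\bar R^{-s}\sqrt{p\log(e\bar R)}\le C\bar\kappa.\tag{6}$$

*Step 1. There is a subspace $\mathcal V\subset\mathbb R^M$ of dimension at most $\bar n$ within distance $\sqrt M\,\bar n^{-1/6}$ of every member of $\mathcal A_{\bar R}$.*

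Suppose first that $p\le\frac12\log\bar n$, so $y=\bar n^{1/p}\ge e^2$. Take the polynomials of degree at most $\nu=\lfloor py/6\rfloor$. Their dimension is
$$\binom{\nu+p}{p}\le\{e(1+y/6)\}^p\le y^p=\bar n.$$
Since $|a^\top x|\le py/50$, the Taylor remainder of a unit is at most $(6e/50)^{\nu+1}\le e^{-py/6}\le\bar n^{-1/6}$.

In the other case, put $\gamma=\bar R/\sqrt p$ and $\Phi_\alpha(x)=\prod_l(\sqrt\gamma x_l)^{\alpha_l}/\sqrt{\alpha_l!}$ for multi-indices $\alpha$. The Taylor series writes a unit as $\sum_\alpha t_\alpha\Phi_\alpha(x)$, where
$$\sum_\alpha t_\alpha^2\le e^{\bar R^2/\gamma},\qquad\sum_\alpha\Phi_\alpha(x)^2\le e^{\gamma p}.$$
The Gram matrix of $\Phi(x_1),\dots,\Phi(x_M)$ has trace at most $Me^{\gamma p}$. Let $\mathcal V$ be spanned by its $\min(M,\lfloor\bar n\rfloor)$ leading eigenvectors. Every remaining eigenvalue is at most $Me^{\gamma p}/\bar n$. The squared distance from a unit to $\mathcal V$ is therefore at most $Me^{2\bar R\sqrt p}/\bar n=Mn^{1/25}/\bar n\le M\bar n^{-1/3}$. This proves the claim.

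Let $\Pi$ be the projection on $\mathcal V$ and $\Pi^\perp=I-\Pi$. The set $\mathcal A_{\bar R}$ has a uniform $1/n$-net of size $\exp(Cp\log n)$. Hence
$$G(\Pi^\perp\mathcal A_{\bar R})\le C\sqrt M\,\bar n^{-1/6}\sqrt{p\log n}+M/n\le\sqrt M\,n^{-1/7}.\tag{7}$$

*Step 2. $G(\Pi^\perp\mathcal W)\le C\bar\kappa\sqrt M$.*

Expand $\phi(Bu)=\sum_kc_kT_k(u)$ in Chebyshev polynomials. As $\phi$ is $C^\infty$, $\sum_k|c_k|k^j<\infty$ for every $j$. On $[-1,1]$ we have $|T_k'|\le k^2$ and $|T_k''|\le k^4$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$.

Let $u$ range over $\mathcal F_p^s(1)$ and put $k_0=\min(\bar R,\sqrt{\log n})$. By (5) and Proposition 1, $G(\{T_k(u)\})\le Ck^2\sqrt{Mp}$ for $k\ge1$. So the terms with $k>k_0$ contribute at most
$$C\sqrt{Mp}\,\{\bar R^{-s}+(\log n)^{-2}\}\le C\bar\kappa\sqrt M.$$

For $1\le k\le k_0$, put $r=\bar R/k$. Write $u=u_r+v_r$, splitting the frequencies into $|a|\le r$ and $|a|>r$. Frequencies add under multiplication, so $3^{-k}T_k(u_r)$ lies in the closed convex hull of $\mathcal A_{\bar R}$. By (7), these functions and the constant term contribute at most
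$$C3^{\sqrt{\log n}}n^{-1/7}\sqrt M\le C\bar\kappa\sqrt M.$$

What remains is $F(u,v_r)$, where $F(u,v)=T_k(u)-T_k(u-v)$. On the convex set $\{|u|\le1,\ |u-v|\le1,\ |v|\le r^{-s}\}$, we have $|\partial_uF|\le k^4r^{-s}$ and $|\partial_vF|\le k^2$. By (5), Proposition 1 and (6), its width is at most $Ck^{4+s}\bar\kappa\sqrt M$. Summing with weights $|c_k|$ completes this step.

*Step 3. The penalty.* By Jensen's inequality we may replace the signs by $\mathbf g$, changing $\lambda$ and the bound by constant factors. Let
$$S=\{i:\Pi_{ii}>\lambda^2/(2\log n)\}.$$
Since $\operatorname{tr}\Pi\le\bar n$, we have $|S|\le2\bar n\lambda^{-2}\log n$. For $f\in\mathcal W$,
$$\mathbf g^\top f-\lambda\sum_i|f_i|\le\mathbf g^\top\Pi^\perp f+\mathbf g^\top\Pi(1_Sf)+\bar w\sum_{i\notin S}(|(\Pi\mathbf g)_i|-\lambda)_+ .$$
Step 2 bounds the expected supremum of the first term. Proposition 1, applied to the points in $S$, bounds that of the second by $C\sqrt{p|S|}\le C\lambda^{-1}\sqrt{\bar n}\log^2n$. Finally $(\Pi\mathbf g)_i\sim N(0,\Pi_{ii})$, so each summand in the last term has mean at most $1/n$. ∎

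## Appendix B. Proofs of Lemma 3 and Theorem 4

Put $\lambda=1/\log n$. For i.i.d. pairs $(X_i,\xi_i)$ with $X_i\in[-1,1]^p$, define the nonnegative variables
$$U_1(\xi)=\sup_{f\in\mathcal W}\mathbb P_n\Big[\xi f-\frac\lambda2|f|\Big],\qquad U_2(\xi)=\sup_{f\in\mathcal W,\ 0\le t\le\bar w}\mathbb P_n\Big[\xi(|f|-t)_+-\frac\lambda2|f|-\lambda t\Big].$$

**Lemma 9.** *Suppose that $\mathbb E[\xi\mid X]=0$ and $\|\xi\|_{L^{2+\delta}}\le\Lambda$, where $\Lambda\ge1$. For $n$ large, each $U\in\{U_1(\xi),U_2(\xi)\}$ satisfies*
$$\sqrt n\,\mathbb EU\le C\Lambda^2\bar\kappa,\qquad\sqrt n\,\|U\|_{L^2}\le C\Lambda^2(1+\kappa_{n,p}).$$

**Proof.** Let $\xi_i^\circ$ be a conditionally independent copy of $\xi_i$ given $X_i$, and put $v_i=|\xi_i-\xi_i^\circ|$. By conditional symmetrization, replacing $\xi_i$ by $\epsilon_iv_i$ does not decrease $\mathbb EU$.

We use the contraction inequality in the form of Meir and Zhang (2003). If $\psi_i$ is $v_i$-Lipschitz, then for any bounded real functions $a_i$ and $A$ of an index $z$,
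$$\mathbb E\sup_z\Big\{A(z)+\sum_i\epsilon_i\psi_i(a_i(z))\Big\}\le\mathbb E\sup_z\Big\{A(z)+\sum_i\epsilon_iv_ia_i(z)\Big\}.$$
For $U_2$, this replaces $(|f|-t)_+$ by $|f|-t$. The terms in $t$ then contribute at most
$$\bar w\,\mathbb E(|\mathbb P_n\epsilon v|-\lambda)_+\le C\Lambda^2/(n\lambda)\le C\Lambda^2\bar\kappa/\sqrt n.$$
A second contraction replaces $\epsilon_iv_i|f|$ by $\epsilon_iv_if$. It remains to bound $\mathbb EU_1(\epsilon v)$.

Write $v_i=\int_0^\infty I(v_i>y)\,dy$, and let $M_y$ be the number of $i$ with $v_i>y$. Then
$$\mathbb E\sqrt{M_y}\le\sqrt n\min\{1,(2\Lambda/y)^{1+\delta/2}\}.$$
Put $y_0=\Lambda(\log n)^{4/\delta}$. For $y\le y_0$, apply Proposition 2 to these $M_y$ points with penalty $\lambda/(2y_0)$. For $y>y_0$, apply Proposition 1. Integration gives
$$n\,\mathbb EU_1(\epsilon v)\le C\Lambda\bar\kappa\sqrt n+Cy_0^2\sqrt{\bar n}\log^3n+C\Lambda\sqrt{np}/\log^2n\le C\Lambda^2\bar\kappa\sqrt n.$$
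Here we used $\sqrt p\le\bar\kappa\log^2n$, which follows from (2).

Changing one observation changes $U$ by at most $C/n$ times one plus the absolute values of the old and new multipliers. The Efron–Stein inequality gives $\operatorname{Var}U\le C\Lambda^2/n$, and the second bound follows. ∎

**Proof of Lemma 3.** Fix $j$. Write $w=1/\pi_d^*$ and $\zeta=\mathcal E_d(\cdot,\beta)-\hat{\mathcal E}_d$, so $|\zeta|\le2b$. Let $Q_k$ be the minimum value of (3). Take $n$ so large that $\lambda\le\underline c/2$.

*Step 1. Two uniform inequalities.* Let $\chi_k=I(i\in I_k)/q_k$, so that $\mathbb P^{(k)}g=\mathbb P_n[\chi_kg]$. Define
$$\xi^{(1)}=I(i\in I_0)D_dZ-\chi_1\pi_d^*\zeta/2,\qquad \xi^{(k)}=\chi_{k-1}(1-D_d)-\chi_k(1-\pi_d^*)\quad(k\ge2).$$
Given the pilot, these variables and $\lambda(1-\chi_k)$ satisfy the hypotheses of Lemma 9 with $\Lambda=Ck^2$. For $\xi^{(1)}$ this uses Assumption 1. Put
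$$\eta_1=U_1(\xi^{(1)})+U_2(\lambda(1-\chi_1)),\qquad\eta_k=U_2(\xi^{(k)})+U_2(\lambda(1-\chi_k))\quad(k\ge2).$$
Taking $t=0$ in $U_2$ shows that $\frac\lambda2\mathbb P_n|f|\le\lambda\mathbb P^{(k)}|f|+U_2(\lambda(1-\chi_k))$. Hence, for all $f\in\mathcal W$, $t\in[0,\bar w]$ and $k\ge2$,
$$\ell_0(f)\le\mathbb P^{(1)}[\pi_d^*\zeta f/2]+\lambda\mathbb P^{(1)}|f|+\eta_1,\tag{8}$$
$$\mathbb P^{(k-1)}[(1-D_d)(|f|-t)_+]\le(1-\underline c)\,\mathbb P^{(k)}(|f|-t)_++\lambda\mathbb P^{(k)}|f|+\lambda t+\eta_k.\tag{9}$$

*Step 2. Feasible points of (3).* The set $\mathcal W$ is convex and symmetric. For any compact convex $\mathcal M\subset\mathbb R^{I_k}$, the minimax theorem gives
$$\min_{m\in\mathcal M}\sup_{f\in\mathcal W}|\ell_{k-1}(f)-\mathbb P^{(k)}[mf]|=\sup_{f\in\mathcal W}\Big\{\ell_{k-1}(f)-\max_{m\in\mathcal M}\mathbb P^{(k)}[mf]\Big\}.\tag{10}$$

For $k=1$, let $\mathcal M$ be the vectors within $\lambda$ of $\pi_d^*\zeta/2$ in every coordinate. They are bounded by $b_1$. By (8), the value of (10) is at most $\eta_1$. Therefore
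$$Q_1\le\sqrt n\,\eta_1+\mathbb P^{(1)}(|\zeta|+\lambda).\tag{11}$$

For $k\ge2$, put $\sigma=\mathbb P^{(k-1)}|m_{k-1}|+b_{k-1}\lambda$ and $\alpha=b_{k-1}(1-\underline c)$. Using $|f|\le(|f|-t)_++t$ and then (9), we get
$$\ell_{k-1}(f)\le\min_{0\le t\le\bar w}\{\alpha\mathbb P^{(k)}(|f|-t)_++\sigma t\}+b_{k-1}\lambda\mathbb P^{(k)}|f|+b_{k-1}\eta_k.$$
By linear programming duality, the first two terms on the right equal $\max_{m\in\mathcal M}\mathbb P^{(k)}[mf]$ for
$$\mathcal M=\{m'+m'':\ \|m'\|_\infty\le\alpha,\ \mathbb P^{(k)}|m'|\le\sigma,\ \|m''\|_\infty\le b_{k-1}\lambda\}.$$
These vectors are bounded by $b_k$, and the value of (10) is at most $b_{k-1}\eta_k$. Since $\mathbb P^{(k-1)}|m_{k-1}|\le Q_{k-1}$, it follows that
$$Q_k\le\sqrt n\,b_{k-1}\eta_k+\min\big\{b_k\mathbb P^{(k)}1,\ Q_{k-1}+b_{k-1}\lambda(1+\mathbb P^{(k)}1)\big\}.\tag{12}$$
This argument also covers empty folds.

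We have $\mathbb E\,\mathbb P^{(k)}1=1$ and $\|\mathbb P^{(k)}1\|_{L^2}\le Ck$. By Lemma 9, (11) and (12),
$$\|Q_k\|_{L^2}\le Ck^4b_k(1+\kappa_{n,p}).\tag{13}$$
If $\kappa_{n,p}\to0$ and $\mathbb E|\zeta(X)|\to0$, then (11), (12) and induction also give $\mathbb EQ_k\to0$ for each fixed $k$.

*Step 3. Telescoping.* Put $N_k=\mathbb P^{(k)}[(D_dw-1)m_k]$. Then
$$\mathbb P^{(k)}[m_kw]=\mathbb P^{(k)}m_k+N_k+\ell_k(w).$$
At the sample points $w=\phi\circ\pi_d^*\in\mathcal W$. Also $\ell_k=0$ for all large $k$. Summing over $k$ gives
$$\sqrt n\,|\ell_0(w)-T^{(j)}|\le\sum_kQ_k+\sum_k\sqrt n\,|N_k|.\tag{14}$$

The vector $m_k$ is determined by the labels, the covariates, the pilot and the observations in $I_0\cup\dots\cup I_{k-1}$. Given these, the summands of $N_k$ are independent and centered. Thus
$$n\,\mathbb EN_k^2\le(\underline c\,q_k)^{-1}\mathbb E\,\mathbb P^{(k)}m_k^2\le Ck^2b_k\min(b_k,\mathbb EQ_k).\tag{15}$$
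As $b_k$ decays geometrically, (13) and (15) bound the $L^2$ norm of (14) by $C(1+\kappa_{n,p})$. Under the additional hypotheses, dominated convergence in $k$ shows that the mean of (14) tends to zero. Adding the results for $j=1,2$ proves both claims. ∎

**Proof of Theorem 4.** *Part 1.* If $\rho_{n,p}=1$, the claim follows from the boundedness of $\Theta$. Otherwise write $\rho=\rho_{n,p}$. The estimator $\tilde\Psi_d(\beta)$ is unbiased with variance at most $C/n$. So Lemma 3 gives $\mathbb E\{\hat\Psi_d(\beta)-\Psi_d(\beta)\}^2\le C\rho^2$.

Monotonicity of $\Psi_d$ and Assumption 3 give $|\Psi_d(\beta)|\ge c|\beta-\beta_d^*|$ on $\Theta$. The grid spacing lies between $c\rho$ and $\rho$. Let $t\ge2$. By Chebyshev's inequality, the probability that $\hat\Psi_d$ and $\Psi_d$ differ in sign at some grid point with $|\beta-\beta_d^*|\ge t\rho$ is at most
$$\sum_{\text{such }\beta}\frac{C\rho^2}{|\beta-\beta_d^*|^2}\le\frac Ct.$$
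Outside this event, if $t\rho\le1/b$, the interpolant has a zero and all its zeros lie within $(t+1)\rho$ of $\beta_d^*$. If $t\rho>1/b$, then $|\hat\beta_d-\beta_d^*|\le b|\Theta|t\rho$ always. Rescaling $t$ proves part 1.

*Part 2.* Let $\beta_n=\beta_d^*+O(n^{-1/2})$ be nonrandom. As $L'$ is monotone,
$$\mathbb E|L'(Y^*(d)-\beta_n)-L'(Y^*(d)-\beta_d^*)|=|\Psi_d(\beta_n)|\to0.\tag{16}$$
The moment bound upgrades this to convergence in $L^2$. By (16) and Assumption 4, the second claim of Lemma 3 applies at $\beta_n$.

Next, $\tilde\Psi_d(\beta_n)-\Psi_d(\beta_n)-\mathbb P_nS_d$ is the centered sample average of
$$\frac{D_d}{\pi_d^*}\{L'(Y-\beta_n)-L'(Y-\beta_d^*)\}+\Big(1-\frac{D_d}{\pi_d^*}\Big)(\hat{\mathcal E}_d-\mathcal E_d),$$
whose second moment tends to zero. Therefore
$$\hat\Psi_d(\beta_n)=\mathbb P_nS_d-H_d(\beta_n-\beta_d^*)+o_P(n^{-1/2}).$$

For fixed $t$, boundedly many grid intervals meet $\{|\beta-\beta_d^*|\le t/\sqrt n\}$. The expansion thus holds simultaneously at their endpoints. Its leading term is affine, so it holds for the interpolant uniformly on this set. By the proof of part 1, $\hat\beta_d$ is a zero of the interpolant in this set with probability at least $1-C/t$ for large $n$. Letting $n\to\infty$ and then $t\to\infty$ gives (4). ∎

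## Appendix C. Proofs for Section 6

We compare a null law with a mixture by the second moment method (Ingster and Suslina, 2003). The PS and the outcome are perturbed together, in the spirit of Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). Sparse sums of sinusoids are used for regression lower bounds by Klusowski and Barron (2017). Here part of each frequency is drawn from a continuous law, which produces the factor $\sqrt{\log(eR)}$.

**Proof of Theorem 5.**

*Step 1. Test laws.* Given $X$, let $Y^*(d)$ have density $\{1+\mu(X)y\}/2$ on $[-1,1]$, where $|\mu|\le1/2$. Let the other potential outcomes be uniform on $[-1,1]$, and let all of them be conditionally independent of $D$. With $\bar\mu=\mathbb E\mu(X)$, we have $\Psi_d=\Psi^0+\bar\mu\Psi^1$, where
$$\Psi^0(\beta)=\tfrac12\int_{-1}^1L'(y-\beta)\,dy,\qquad\Psi^1(\beta)=\tfrac12\int_{-1}^1yL'(y-\beta)\,dy.$$
For the losses (1), these functions are smooth on $(-1,1)$, with $\Psi^1>0$ and $\Psi_d'<0$ there. The root lies in $(-1,1)$. By compactness of the range of $\bar\mu$, Assumption 3 holds for large $b$, and $\beta_d^*$ is a function of $\bar\mu$ with derivative at least $c$. Also $V_{dd}\asymp1$.

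With a constant PS, compare $\mu\equiv0$ and $\mu\equiv1/(4\sqrt n)$. The samples have total variation distance less than $1/2$. This proves part 1 with $n^{-1/2}$ in place of $\rho_{n,p}$. We may therefore assume that $\kappa_{n,p}\ge1/\log n$.

Let $h\in\mathcal F_p^s(1/3)$ satisfy $\mathbb Eh(X)=0$. Define $P_h$ by
$$\pi_d^*=\frac{1+h}{J+1},\qquad\pi_{d'}^*=\frac{1-h/J}{J+1}\quad(d'\ne d),\qquad\mu=\frac h{1+h}.$$
Then $P_h\in\mathcal P_p$. Since $\bar\mu=-\mathbb E[h^2/(1+h)]$,
$$\beta_d^*(P_0)-\beta_d^*(P_h)\ge c\,\mathbb Eh^2.\tag{17}$$
Convolution of Fourier measures gives $h^k\in\mathcal F_p^s(k^s3^{-k})$. Expanding $\mu$ in powers of $h$, we find that $\mathcal E_d=\Psi^1(\beta_d^*)(\mu-\bar\mu)$ lies in $\mathcal F_p^s(C)$. Moreover $\mathbb E\mathcal E_d^2\le C\,\mathbb Eh^2$.

The likelihood ratio of one observation is
$$dP_h/dP_0=1+h(X)W,\qquad W=D_d(1+Y)-(1-D_d)/J.$$
Under $P_0$, $W$ is centered, independent of $X$ and bounded by $2$.

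*Step 2. The mixture.* Suppose that we have a law for $X$, numbers $\Gamma,t\ge1$, a random parameter $\vartheta$, and functions $\varphi_{j,\vartheta}\in\mathcal F_p^s(\Gamma)$ for at least $\sqrt n$ indices $j$. Suppose that these functions have mean zero and that
$$\mathbb E[\varphi_{j,\vartheta}(X)\varphi_{j',\vartheta'}(X)]=I(j=j')\,\mathcal K(\vartheta,\vartheta'),\qquad\mathcal K(\vartheta,\vartheta)\asymp1.$$
Suppose finally that, for independent $\vartheta,\vartheta'$,
$$\Gamma\asymp R^s,\qquad t\asymp p\log(eR),\qquad\sqrt n\,\mathbb E[\cosh\{t\mathcal K(\vartheta,\vartheta')\}-1]\to0.\tag{18}$$

Put $A=\sqrt{t/(4n)}$ and $N=\lfloor1/(3\Gamma A)\rfloor\le\sqrt n$. Let
$$h=A\sum_{j=1}^N\epsilon_j\varphi_{j,\vartheta_j},$$
with independent signs and parameters. Then $h\in\mathcal F_p^s(1/3)$. If $N\ge1$, every realization has
$$\mathbb Eh(X)^2\asymp NA^2\asymp A/\Gamma\asymp\kappa_{n,p}/\sqrt n.\tag{19}$$

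Let $h'$ be an independent draw, and let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product under the law of $X$. The $\chi^2$ divergence of the mixture of the laws $P_h^n$ from $P_0^n$ satisfies
$$1+\chi^2=\mathbb E_{h,h'}\{1+\mathbb E_0[W^2]\langle h,h'\rangle\}^n\le\{\mathbb E\cosh(t\mathcal K)\}^N\to1.\tag{20}$$

Both constructions below use
$$\mathcal K_0(a,a')=\prod_{l=1}^q\operatorname{sinc}(a_l-a_l'),\qquad\operatorname{sinc}u=\frac{\sin u}{u}.$$
The elementary bound $\operatorname{sinc}^2u\le(1+u^2/3)^{-1}$ gives $\int\operatorname{sinc}^{2k}u\,du\le\int(1+ku^2/3)^{-1}du=\pi\sqrt{3/k}$. So, for $a$ uniform on $[-\alpha,\alpha]^q$, any fixed $a'$ and any integer $k\ge1$,
$$\mathbb E\,\mathcal K_0(a,a')^{2k}\le\{3/(\alpha\sqrt k)\}^q.\tag{21}$$

*Step 3. The case $p\le12\log n$.* Here $R\asymp\sqrt p\,n^{1/p}$. The condition $\kappa_{n,p}\ge1/\log n$ forces $R\le(\log n)^C$. Hence $p\ge\sqrt{\log n}$ and $\log(eR)\asymp\log p$.

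Let $X$ be uniform, $q=\lfloor p/2\rfloor$ and $K=\lceil12n^{1/(2q)}\rceil$. Then $K\asymp n^{1/p}$. With $x',x''$ two disjoint groups of $q$ coordinates, put
$$\varphi_{j,a}(x)=\cos(\pi j^\top x'+a^\top x''),\qquad j\in\{1,\dots,K\}^q,\tag{22}$$
where $\vartheta=a$ is uniform on $[-K,K]^q$. These functions are centered and are orthogonal for different $j$. There are $K^q\ge\sqrt n$ indices, and $\mathcal K=\mathcal K_0/2$.

Take $\Gamma=(4K\sqrt q)^s$ and $t=\frac14q\log q$. Apply (21) and split the series at $k=\sqrt q$. For large $n$,
$$\mathbb E\cosh(t\mathcal K)-1\le\Big(\frac3K\Big)^q\sum_{k\ge1}\frac{t^{2k}}{(2k)!}k^{-q/2}\le\Big(\frac3K\Big)^q\big(t^{2\sqrt q}+e^tq^{-q/4}\big)\le\Big(\frac6K\Big)^q\le\frac{2^{-q}}{\sqrt n}.$$
Thus (18) holds. Also $\Gamma A\to0$, so $N\ge1$.

*Step 4. The case $12\log n<p\le c_1n$, with $c_1$ small.* Let $q=\lfloor p/4\rfloor$, and take four independent groups $x^{(1)},\dots,x^{(4)}$ of $q$ coordinates.

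- The first contains $q_0=\lceil2\log_2n\rceil\le q$ independent uniform variables on $[-1,1]$, each repeated $\lfloor q/q_0\rfloor$ times. Let $\bar x\in\mathbb R^{q_0}$ be the vector of averages over the repeats.
- The second is uniform on $[-1,1]^q$.
- The third and fourth are uniform on $\{\pm1\}^q$.

Set any unused coordinates to zero. Choose $n$ disjoint lists $(u_{j1},\dots,u_{jn})$, $j\le n$, of distinct elements of $\{1,2\}^{q_0}$. Put $R_1=81R$. Let $\vartheta=(\iota,a,z_1,z_2)$ be uniform on
$$\{1,\dots,n\}\times[-R_1/\sqrt q,R_1/\sqrt q]^q\times\{\pm1\}^q\times\{\pm1\}^q,$$
and set
$$\varphi_{j,\vartheta}(x)=\cos(\pi u_{j\iota}^\top\bar x+a^\top x^{(2)})\,\sin(z_1^\top x^{(3)}/\sqrt q)\,\sin(z_2^\top x^{(4)}/\sqrt q).$$
This is an average of four cosine units. Their frequencies have norm at most $Cq_0/\sqrt q+R_1+2\le CR$, so we may take $\Gamma\asymp R^s$. The functions are centered and are orthogonal for different $j$, with
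$$\mathcal K=\tfrac12I(\iota=\iota')\,\mathcal K_0(a,a')\,\mathcal K_1\mathcal K_2,\qquad\mathcal K_l=\tfrac12(\gamma^{e_l}-\gamma^{q-e_l}).$$
Here $\gamma=\cos(2/\sqrt q)$, and $e_l$ is the Hamming distance between $z_l$ and $z_l'$.

Since $\gamma^q\le e^{-2}$, we have $\mathcal K(\vartheta,\vartheta)\asymp1$. Since $1-\gamma\le2/q$, we have $|\mathcal K_l|\le|z_l^\top z_l'|/q$. The variable $z_l^\top z_l'$ is a sum of $q$ independent signs, so
$$\mathbb E\exp(q|\mathcal K_1\mathcal K_2|/4)\le\big[\mathbb E\exp\{(z_1^\top z_1')^2/(8q)\}\big]^2\le4/3.$$

Take $t=\frac14q\log R_1$. On the event $|\mathcal K_0|\le R_1^{-1/4}$ we have $t|\mathcal K|\le q|\mathcal K_1\mathcal K_2|/4$, because $y^{-1/4}\log y<2$ for $y\ge1$. By (21) with $k=q$, the complementary event has probability at most $(3/\sqrt{R_1})^q$. On it $e^{t|\mathcal K|}\le R_1^{q/4}$. Therefore
$$\mathbb E\cosh(t\mathcal K)-1\le n^{-1}\{4/3+(3R_1^{-1/4})^q\}\le3/n,$$
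and (18) holds.

We have $\Gamma A\to0$ if $p\le\log^2n$, and $\Gamma A\le C\sqrt{p/n}$ otherwise. So $N\ge1$ for small $c_1$. For $p>c_1n$, use only $\lfloor c_1n\rfloor$ coordinates.

*Step 5. Conclusion.* By (17), (19) and (20), every alternative has a target at least $c\min(1,\kappa_{n,p}/\sqrt n)$ below $\beta_d^*(P_0)$. The mixture converges to $P_0^n$ in total variation, uniformly in $p$. The usual testing bound, together with Step 1, proves part 1.

For part 2, pass to a subsequence on which $\kappa_{n,p}$ is bounded away from zero. Use only $\min(p,\lceil\log^2n\rceil)$ coordinates. The separation is then at least $\varepsilon/\sqrt n$ for some $\varepsilon>0$. Also $\mathbb Eh^2\to0$, so the pilot $0$ is consistent.

If the normal limit held along all sequences of these laws, it would hold uniformly over them. The event $\{\check\beta_d\le\beta_d^*(P_0)\}$ would then have probability tending to $1/2$ under $P_0^n$. Under the mixture its probability would have a lower limit greater than $1/2$. This contradicts (20). As (4) implies the normal limit, (4) fails too. ∎

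**Proof of Corollary 6.** Put $x=\log n/p$. By (2),
$$\kappa_{n,p}^2=\begin{cases}p^{1-s}e^{-2sx}(1+x+\frac12\log p),&p\le\log n,\\ p^{1+s}(\log n)^{-2s}\log(e\log n/\sqrt p),&\log n<p\le\log^2n,\\ p,&p>\log^2n.\end{cases}$$
This tends to zero for $p\le\sqrt{\log n}$. If $s\le1$, it diverges for $p>\log n$. Between these values it is of order $p^{1-s}e^{-2sx}(x+\log\log n)$, which gives parts 1 and 2.

If $s>1$, it tends to zero for $p\le\log n$. Fix $\gamma\in(2s/(1+s),2)$. For $\log n<p\le(\log n)^\gamma$ it is of order $(p/p^*)^{1+s}$, and for larger $p$ it diverges. This gives part 3. ∎

**Proof of Proposition 7.** Choose $\varepsilon>0$ with $\gamma(1-\varepsilon)>1$. Let $X$ be uniform and $q=\lfloor\varepsilon p\rfloor$. Use the functions (22), now with $q$ coordinates in $x''$ and $p-q$ in $x'$. Take $a\in[-1,1]^q$ and $j\in\{1,\dots,K\}^{p-q}$, where
$$K=\lceil n^{1/(2(p-q))}\rceil=o(\sqrt{\log p}).$$
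These functions lie in $\mathcal F_p^1(\Gamma)$ with $\Gamma=4K\sqrt p$.

By (21) with $k=q$, each set $\{a:|\mathcal K_0(a,a')|>1/2\}$ has uniform probability at most $(12/\sqrt q)^q$. A maximal set $\mathcal N$ with pairwise $|\mathcal K_0|\le1/2$ thus has at least $(\sqrt q/12)^q$ elements.

Put $A^2=c_2q\log q/n$ and $N=\lfloor1/(3\Gamma A)\rfloor$, so $1\le N\le\sqrt n$ for large $n$. Greedy selection gives a subset of $\mathcal N^N$ with pairwise Hamming distances at least $N/2$ and size at least $2^{-N}|\mathcal N|^{N/2}\ge\exp(cNq\log q)$.

The corresponding functions $h=A\sum_{j\le N}\varphi_{j,a_j}$ have squared $L^2$ distances at least $NA^2/4$. The Kullback–Leibler divergence of $P_h^n$ from $P_0^n$ is at most $4n\mathbb Eh^2=2c_2Nq\log q$. For small $c_2$, Fano's inequality gives an estimation error of at least $c\sqrt NA$ with probability at least $1/2$. Finally,
$$\sqrt n\,NA^2\asymp\sqrt{\log p}/K\to\infty.\qquad∎$$

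## Appendix D. Proof of Proposition 8

*Part 1.* Put $n_0=\lceil n/\log n\rceil$. Apply Theorem 4 with the pilot $0$ to $n_0$ observations. Since $\kappa_{n_0,p}\le C\sqrt p$, this gives a consistent estimator $\tilde\beta_d$.

On $n_0$ further observations, minimize the average of $D_d\{g^2-2gL'(Y-\tilde\beta_d)\}$ over $g\in\mathcal F_p^s(n^{1/5})$, to within $1/n$. Use symmetrization, contraction and Proposition 1, integrating over the levels of the multiplier as in Lemma 9. They show that this criterion is uniformly within $O_P(n^{2/5}\sqrt{p/n_0})=o_P(1)$ of its mean given $\tilde\beta_d$.

Up to a constant, that mean is $\mathbb E[\pi_d^*(X)\{g(X)-\mathcal E_d(X,\tilde\beta_d)\}^2\mid\tilde\beta_d]$. By the identity in (16) and boundedness, $\mathcal E_d(\cdot,\tilde\beta_d)-\mathcal E_d$ tends to zero in $L^2(P)$ in probability. The approximation hypothesis and overlap now make the minimizer consistent for $\mathcal E_d$ in $L^2(P)$. Truncating it to $[-b,b]$ gives Assumption 4.

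*Part 2.* Divide the range of the first covariate into $n^3$ equal cells. Let $\sigma(x)$ equal $1$ on one half of each cell and $-1$ on the other. Let $Y^*(0)$ be uniform on $[-1,1]$. Let $Y^*(1)\in\{\pm1\}$ have conditional mean $\theta+\sigma(X)/2$, where $\theta=t/\sqrt n$ and $t$ is fixed. Then $\beta_1^*=\theta$ and $V_{11}\to2\cdot\frac34+\frac14=\frac74$.

If (4) held along all sequences, then $\sqrt n(\check\beta_1-\theta)\to N(0,7/4)$ uniformly over $\sigma$. Mix over independent fair orientations of the cells. The observations fall in distinct cells with probability at least $1-1/n$. So the mixture is within $1/n$ in total variation of the sample law with constant conditional mean $\theta$.

The estimator would thus be regular in that parametric model, with limiting variance $7/4$. The Fisher information at $\theta=0$ is $1/2$, so the convolution theorem requires a variance of at least $2$. This is a contradiction. ∎
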